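# Estimating the efficient price without a volatility model: a vernier approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order flow reveals the efficient price only through an unknown response function. We ask how well this price can be recovered when it is an arbitrary continuous local martingale. The mean response is assumed to have slope bounded below, and orders arrive at a rate of order at least $\mu$ per unit of variance. With one tick grid, an error remains however large $\mu$ is. We find its exact asymptotic minimax law as the integrated variance $v$ grows, and attain it when $\mu\ge v^{2+\varepsilon}$. We then suppose that the same price drives flows on two grids and moves by more than the sum of the two ticks. It can then be recovered on a bounded horizon if and only if the ratio of the ticks is irrational. For $\mathcal C^s$ mean responses, $s\ge2$, we obtain the minimax rate for every ratio, up to logarithms. For almost every ratio it is $\mu^{-1/4}$, as if the responses were known.

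## 1 Introduction

### 1.1 How much does the order flow say about the price?

Delattre, Robert and Rosenbaum [6] proposed to locate the efficient price inside the spread from the arrival of orders. In their model the intensity is $\mu f(\{P_t\})$, where $\{P_t\}$ is the fractional part of the price and $f$ is unknown and increasing. The price is a Brownian motion, so its fractional part is uniform and $f$ can be calibrated by ranking local intensities. This gives the price at rate $\sqrt T$ when $\mu\ge T^{5/2+\varepsilon}$. Related later models take the intensities as known or fit them by maximum likelihood [7, 15].

This calibration uses constant volatility and constant activity, whereas efficiency of a price only means that it is a martingale. Dropping the Brownian assumption raises a real difficulty, noted by Li and Mykland [12] for general observation kernels. A smooth increasing function of a semimartingale is again a semimartingale, and nothing obvious tells us which of the two is the price.

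We determine what can be recovered without modelling the volatility or the activity. The price is a continuous local martingale, the mean response has slope bounded below, and orders arrive at a rate of order at least $\mu$ per unit of variance. There are two answers.

*With one grid there is a floor.* Suppose the integrated variance is close to $v$ squared ticks, with $v\to\infty$. No estimator has a worst case mean squared error asymptotically below $1/(90v)$, whatever $\mu$. An explicit estimator attains the optimal limit law when $\mu\ge v^{2+\varepsilon}$.

*A second grid can remove the floor.* Suppose the same price also drives a flow with tick $\alpha$, as for an asset traded through two instruments. Suppose too that the price range exceeds $1+\alpha$ by a fixed margin. For $\mathcal C^s$ mean responses, $s\ge2$, the minimax rate on a bounded horizon is, up to logarithms,
$$\mu^{-1/4}+\max_{q\ge1}\ \min\Big\{\frac1{q^{s}},\ \frac{1}{\sqrt\mu\,\|q\alpha\|}\Big\},$$
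where $q$ is an integer and $\|\cdot\|$ is the distance to $\mathbb Z$. The first term is unavoidable even with known responses. The second is the cost of not knowing them. It does not tend to zero if $\alpha$ is rational, and it is negligible for almost every $\alpha$. The estimator does not need to know $\alpha$.

### 1.2 Ideas for the estimation strategy

Local averages of the flow give the price on a distorted scale. The distortion is unknown, but it is the same in every tick.

With one grid we count crossings, which do not depend on the clock. A martingale crosses a small interval a number of times inversely proportional to its length. Reciprocal counts, pooled over all ticks, therefore measure lengths. This rests on Lévy's downcrossing theorem. Rescaling space by the reciprocal of the local time appears in Warren and Yor [17], and price moves are counted to recover an efficient price in [14].

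With two grids, the two distortions have periods $1$ and $\alpha$, and their difference is observed. When $\alpha$ is irrational, only constants have both periods, so each scale calibrates the other, as in a vernier. The underlying uniqueness statement is the theorem of Fine and Wilf [8]. Its quantitative form involves the small divisors of the conjugacy problem for circle maps [9]. Diophantine effects on minimax rates were found by Johnstone and Raimondo [10] in a linear deconvolution problem. Here the coordinate in which the divisors appear is itself the unknown, and the design is latent and may react to past noise.

### 1.3 Organization of the paper

Section 2 sets out the model, and Section 3 the properties of local averages and crossing numbers. The estimators are built in Section 4. Section 5 contains the theorems on the response function, and Section 6 those on the price, with the lower bounds. An example and a conclusion follow in Sections 7 and 8. All proofs are in Section 9.

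## 2 The model

### 2.1 Description of the model

The efficient price $P$ is a continuous local martingale on a filtered space satisfying the usual conditions, and $V=\langle P\rangle$. We write $P_t=\beta_{V_t}$ with $\beta$ a Brownian motion, enlarging the space if necessary. A known constant $K\ge10$ is fixed throughout.

An *order flow with tick* $\alpha\in[10/K,K/10]$ is a marked point process $(t_i,Z_i)_{i\ge1}$ with integer marks, in which the orders with mark $z$ have compensator
$$\int_0^t h(P_r-\alpha z)\,dA_r .$$
The *activity* $A$ is continuous, adapted and nondecreasing, with $A_0=0$. It may be seasonal or self-exciting, and the volatility may depend on past orders. We set
$$H(p)=\sum_z h(p-\alpha z),\qquad G(p)=\frac1{H(p)}\sum_z z\,h(p-\alpha z).$$
The *mean response* $G(p)$ is the expected mark of an order arriving when the price is $p$. It satisfies $G(p+\alpha)=G(p)+1$.

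**Assumption H1: Response function.** The function $h$ is Borel, nonnegative and vanishes outside $[-K,K]$. Moreover $1/K\le H\le K$, and $G(p')-G(p)\ge(p'-p)/K$ for $p<p'$.

Let $S$ be the continuous nondecreasing function with $S\circ G=\mathrm{id}$. It is $K$-Lipschitz and $S(x+1)=S(x)+\alpha$.

The model of [6] fits in this framework when both sides of the book are used. Let bid and ask limit orders have intensities $\mu f(y)$ and $\mu f(1-y)$, with $y=\{P_t\}$. Give an ask order the mark $\lfloor P_t\rfloor$, which is the best bid, and a bid order the mark $\lfloor P_t\rfloor+1$. Then
$$G(p)=\lfloor p\rfloor+\frac{f(y)}{f(y)+f(1-y)},\qquad y=\{p\},$$
and the assumption on $f$ in [6] implies H1 for $K$ large enough.

**Assumption H2: Asymptotic setting.** The flow is observed up to a finite stopping time $T$. For known numbers $\mu$ and $v\ge1$,
$$V_T\le Kv,\qquad A-\mu V\text{ is nondecreasing},\qquad A_T\le(\mu v)^K .$$
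With $\ell=\log(\mu v)$, we have $\mu\to\infty$ and $\mu^{-1/4}\ell^4\to0$.

Limits are taken along arbitrary sequences of models, so the results are uniform in the response, the volatility and the activity.

### 2.2 Two observation schemes

*One grid.* We observe one flow with tick $1$, with $v\to\infty$ and $V_T\ge v/K$. The origin of prices is fixed by $S(0)=0$, which holds in the example above.

*Two grids.* We take $v=1$ and observe two flows driven by the same price, with ticks $1$ and $\alpha$. Each has its own response and activity, and we index their objects by $a=1,2$. The ratio $\alpha$ is fixed and may be unknown. We assume $S_1(0)=0$, and results are stated on the event
$$E_\alpha=\Big\{\max_{t\le T}P_t-\min_{t\le T}P_t\ge1+\alpha+1/K\Big\}.$$
Sharp rates in this scheme use one more assumption.

**Assumption H3: Smoothness.** For a known integer $s\ge2$, each $S_a$ is $\mathcal C^s$, with $1/K\le S_a'\le K$ and $|S_a^{(j)}|\le K$ for $2\le j\le s$.

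## 3 Properties of the flow and of the price

The letter $c$ denotes positive constants depending only on $K$ and $s$.

### 3.1 Local averages

Put
$$m=\lceil\sqrt\mu\,\rceil,\qquad \xi=\mu^{-1/4}\ell .$$
For $t\ge t_m$, let $X_t$ be the average of the last $m$ marks, and let $X_t=X_{t_m}$ for $t<t_m$. The *error* of an order is $Z_i-G(P_{t_i})$.

With two flows we also use refresh times, as in [1]. Set $\tau_0=0$. The $i$-th *pair* consists of the first order of each flow after $\tau_{i-1}$, and $\tau_i$ is the later of their two arrival times.

**Lemma 1.** *Assume H1 and H2. Let $(\tau_i)$ be the refresh times, or the order times of one flow with $\tau_0=0$. The following hold with probability tending to one.*

*(i) The oscillation of $P$ is at most $\xi^2$ on each $[\tau_i\wedge T,\tau_{i+1}\wedge T]$, and at most $\xi/2$ on each $[\tau_i\wedge T,\tau_{i+m}\wedge T]$.*

*(ii) For each flow, the average error over any $m$ consecutive orders, or pairs, before $T$ is at most $\xi/(2K)$ in absolute value.*

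*(iii) If $V_T\ge1/K$ or $E_\alpha$ occurs, then for each flow $t_m\le T$ and*
$$\sup_{t\le T}|S(X_t)-P_t|\le\xi. \tag{1}$$

Thus it remains to estimate $S$.

### 3.2 Crossing numbers

For a path $g$ and $a<b$, let $U(g;a,b)$ be the largest $n$ for which $g$ is alternately at most $a$ and at least $b$, in either order, at $n+1$ increasing times. It is zero if there is no crossing. Define
$$C(g;a,b)=\sum_{k\in\mathbb Z}U(g;a+k,b+k),\qquad R(g;a,b)=\frac1{C(g;a,b)\vee1},$$
with $R=0$ if $b\le a$. Note that $R$ increases with the interval. We also set
$$N_t(p)=\int_0^t\big(\mathbf 1_{\{\beta_r\}<\{p\}}-\{p\}\big)\,dr,\qquad \varphi_t(p)=p-\frac{N_t(p)}t .$$

**Lemma 2.** *With probability tending to one as $v\to\infty$, for all $t\in[v/K,Kv]$ and all $a,b$ with $0\le\delta=b-a\le1/2$, we have $|\varphi_t(b)-\varphi_t(a)|\le c(\delta+1/v)$ and*
$$\big|tR(\beta_{[0,t]};a,b)-\varphi_t(b)+\varphi_t(a)\big|\le c\,\delta^{3/2}\frac{\log v}{\sqrt v}+c\,\frac{\log^2v}{v}.$$
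*Moreover, for $t\le t'$,*
$$\mathbb E\sup_{t\le r\le t'}\|N_r-N_t\|_\infty^2\le c(1+t'-t). \tag{2}$$

We use three classical facts.

First, Bolthausen [2] proved that the local time of Brownian motion on the circle, centered by $t$ and divided by $\sqrt t$, converges in law for the uniform norm to $2(\mathbb B-\int_0^1\mathbb B)$, with $\mathbb B$ a Brownian bridge. The limit is rotation invariant, so the starting point plays no role. Hence $N_t/\sqrt t$ converges in law in $C[0,1]$ to
$$\mathbb G(y)=2\int_0^y\Big(\mathbb B(x)-\int_0^1\mathbb B\Big)dx .$$
One has $\operatorname{Var}\mathbb G(y)=y^2(1-y)^2/3$, and so $\mathbb E\int_0^1\mathbb G^2=1/90$.

Second, let $L_t(p)$ be the local time of $\beta$ on the line. Almost surely, $2\delta\,U(\beta_{[0,t]};p-\delta,p+\delta)\to L_t(p)$ uniformly in $p$ as $\delta\to0$ [4, 11]. By monotonicity in $t$ and continuity of $L$, this is also uniform in $t\le K$.

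Third, almost surely $L_t(p)>0$ whenever $p$ is interior to $\beta([0,t])$. This follows from the Ray–Knight theorems [13, Chapter XI].

## 4 Estimating the inverse response function

Whenever a construction below is undefined, the estimator is set to the identity.

### 4.1 One grid

Let $J=\lceil\log^3v\rceil$. Using the path of $X$ on $[0,T]$, define for $x\in[0,1]$
$$\Sigma(x)=\sum_{j=0}^{J-1}R\Big(X;\frac jJ,\ x\wedge\frac{j+1}J\Big),\qquad \hat S(x)=\frac{\Sigma(x)}{\Sigma(1)} .$$
Extend $\hat S$ by $\hat S(x+1)=\hat S(x)+1$. This estimator uses only the sequence of marks.

### 4.2 Two grids

Call a pair $(f_1,f_2)$ of continuous nondecreasing functions *admissible* if $f_1(0)=0$, $f_1(x+1)=f_1(x)+1$, and $f_2(x+1)-f_2(x)$ is constant. A first estimator $(\check S_1,\check S_2)$ is any admissible pair such that
$$\sup_{t\le T}|\check S_1(X^1_t)-\check S_2(X^2_t)|\le3\xi. \tag{3}$$

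Small divisors amplify the error $\xi$ in (3). To reach the optimal rate we need a better estimate of the curve $\Phi=G_2\circ S_1$ that links the two flows. We sample so that each placement error is compensated at the next step, as in sigma-delta quantization [5].

Let $M=\lceil\mu^{1/4}\ell^{-3}\rceil$ and fix $x\in\mathbb R$. Start with $d_0=0$ and repeat the following for $j=1,\dots,M$.

1. Wait for the first refresh time, not before $t^1_m$ or the end of the previous block, at which $|X^1-(x-d_{j-1})|\le2K\xi$.
2. Take the next $m$ pairs as block $j$. Let $\bar Z^1_j$ and $\bar Z^2_j$ be their average marks.
3. Put $d_j=d_{j-1}+\bar Z_j^1-x$.

Let $\mathcal X$ be the set of $x$ for which the $M$ blocks are complete by time $T$, and put
$$\hat\Phi(x)=\frac1M\sum_{j=1}^M\bar Z^2_j,\qquad x\in\mathcal X .$$
Set $\eta=\mu^{-1/2}\ell^5$. In the spirit of the Dantzig selector [3], the second estimator $(\tilde S_1,\tilde S_2)$ is any admissible pair satisfying the bounds of H3 and
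$$\Big|\int_I\big[\tilde S_1(x)-\tilde S_2(\hat\Phi(x))\big]\,e^{2\pi ik\tilde S_1(x)}\,d\tilde S_1(x)\Big|\le\eta \tag{4}$$
for all intervals $I\subset\mathcal X$ and all integers $0\le k\le\mu$. We put $\tilde\alpha=\tilde S_2(1)-\tilde S_2(0)$.

The true pair will satisfy (3) and (4) with room to spare. Both estimators can therefore be chosen measurably, from countable dense families.

## 5 Limit theorems for the response function

**Theorem 1.** *In the one grid scheme, under H1 and H2,*
$$\|\hat S-S\|_\infty=O_{\mathbb P}\big(v^{-1/2}+\mu^{-1/4}\ell^4\big).$$
*If moreover $V_T/v\to1$ in probability and $\mu\ge v^{2+\varepsilon}$ for some $\varepsilon>0$, then $\sqrt v(\hat S-S)$ converges in law to $\mathbb G\circ S$ for the uniform norm on $[0,1]$.*

With two grids, consistency needs neither a long horizon nor smoothness. Let $D_n$ be the largest gap left on the circle $\mathbb R/\mathbb Z$ by the points $0,\alpha,\dots,n\alpha$.

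**Proposition 1.** *In the two grid scheme, under H1 and H2, on $E_\alpha$ and outside an event of vanishing probability,*
$$\|\check S_1-S_1\|_\infty\le\min_{n\ge1}\,(28n\xi+D_n).$$
*The bound tends to zero if $\alpha$ is irrational.*

The sharp rate is
$$\rho_\mu=\max_{q\ge1}\ \min\Big\{\frac1{q^s},\ \frac1{\sqrt\mu\,\|q\alpha\|}\Big\},$$
with the convention $1/0=\infty$.

**Theorem 2.** *In the two grid scheme, under H1, H2 and H3, on $E_\alpha$ and outside an event of vanishing probability,*
$$\|\tilde S_1-S_1\|_\infty\le c\,(\log\mu)^6\rho_\mu,\qquad |\tilde\alpha-\alpha|\le c\,(\log\mu)^5\mu^{-1/2}.$$

## 6 Estimation of the efficient price

We estimate $P_t$ by $\hat P_t=\hat S(X_t)$ with one grid, and by $\check P_t=\check S_1(X^1_t)$ or $\tilde P_t=\tilde S_1(X_t^1)$ with two. At $t=T$ these estimators use no future data. The cumulative loss of an estimator $\bar P$ is
$$\mathcal L(\bar P)=\int_0^T(\bar P_t-P_t)^2\,dV_t .$$

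**Corollary 1.** *Under the assumptions of Theorem 1, Proposition 1 or Theorem 2, the bound given there for the inverse response also holds for the error on the price, uniformly in $t\le T$, after adding $\xi$. Under the additional conditions of Theorem 1,*
$$\mathcal L(\hat P)\ \overset{d}{\to}\ \int_0^1\mathbb G(y)^2\,dy .$$

This limit depends on neither the response, the volatility nor the activity. The process $\mathbb G$ is the one that governs the error of the estimator of [6] in the Brownian case, with $v=\sigma^2T$.

We now show that these results cannot be improved. Each supremum below is over the models of the stated scheme that satisfy H1 and H2.

**Theorem 3.** *Let $\bar P$ be any sequence of estimators.*

*(i) With one grid, restrict the supremum to models with $|V_T-v|\le v^{3/4}$. For every bounded continuous nondecreasing function $w$,*
$$\liminf\ \sup\ \mathbb E\,w\big(\mathcal L(\bar P)\big)\ \ge\ \mathbb E\,w\Big(\int_0^1\mathbb G^2\Big).$$
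*In particular $\liminf\sup\mathbb E\,\mathcal L(\bar P)\ge1/90$, however fast $\mu$ grows.*

*(ii) In either scheme there is a model, with a Brownian price and known responses satisfying H3, in which $\mathcal L(\bar P)\ge v\mu^{-1/2}/c$ with probability tending to one.*

*(iii) With two grids, under H3, and even if $\alpha$ is known,*
$$\liminf\ \sup\ \mathbb P\big(E_\alpha,\ \mathcal L(\bar P)\ge\rho_\mu^2/c\big)>0 .$$
*The same holds with $\mathcal L$ replaced by the squared uniform error of any estimator of $S_1$.*

*(iv) With two grids, let $\alpha$ be irrational and $\lambda<1+\alpha$. No estimator of $S_1$ is consistent, for all models satisfying H1, H2 and H3, on the event that the price range is at least $\lambda$.*

By (i), $\hat P$ is asymptotically minimax, constant included, when $\mu\ge v^{2+\varepsilon}$. By (ii), a bounded loss requires $v^2=O(\mu)$, so the exponent $2$ is sharp. By (iv), so is the length $1+\alpha$ in $E_\alpha$.

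For irrational $\alpha$, let $\iota$ be its irrationality exponent, the supremum of the $\gamma$ such that $\|q\alpha\|\le q^{1-\gamma}$ for infinitely many $q$.

**Corollary 2.** *In the two grid scheme, under H1, H2 and H3, the minimax rate for $\sqrt{\mathcal L}$ on $E_\alpha$ is $r_\mu=\mu^{-1/4}+\rho_\mu$, up to a factor $(\log\mu)^6$. It tends to zero if and only if $\alpha$ is irrational, and then*
$$\liminf_{\mu\to\infty}\frac{\log(1/r_\mu)}{\log\mu}=\min\Big\{\frac14,\ \frac{s}{2(s+\iota-1)}\Big\}.$$

Unknown responses thus leave the exponent $1/4$ unchanged exactly when $\iota\le s+1$. This covers almost every $\alpha$, since $\iota=2$ almost everywhere. The case $\alpha=1$ shows that one grid does not allow consistency on a bounded horizon.

## 7 One explicit illustration

Take the bid and ask flows of Section 2.1 with $f(y)=2y$ and $A_t=2\mu t$. Let $dP_t=\sigma(P_t)\,dW_t$, where $\sigma^{-2}(p)=1+\frac12\cos2\pi p$. The invariant density of $\{P_t\}$ is $\sigma^{-2}$. Ranking the intensities therefore estimates $y+\sin(2\pi y)/(4\pi)$ instead of $y$. This bias reaches about $0.08$ tick and does not decrease with $T$.

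Here $V_T/T\to1$, so Corollary 1 applies with $v=T$ when $\mu\ge T^{2+\varepsilon}$. The limit law corresponds to a root mean squared error of $(90T)^{-1/2}$, which is about $0.005$ tick for $T=400$.

## 8 Conclusion

The martingale property is enough to calibrate an increasing mean response on one grid, at the rate $\sqrt v$ and with a universal optimal error law. A second, incommensurate grid replaces the long horizon by a condition on the price range. With smooth responses, the accuracy is then set by the arithmetic of the tick ratio.

We have not treated price jumps, or a fluctuating basis between the two instruments. The sharp two grid rate without H3, the exact logarithmic factors and a fast algorithm for (4) remain open.

## 9 Proofs

### 9.1 Proof of Lemma 1

Each flow has on average at most $K(\mu v)^K$ orders before $T$. We may therefore restrict to indices $i\le(\mu v)^{K+1}$.

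The compensator of a flow grows at least as fast as $\mu V/K$. Its increment from a stopping time to the next order is conditionally dominated by a standard exponential variable. Hence $Y_i=\mu(V_{\tau_{i+1}\wedge T}-V_{\tau_i\wedge T})$ satisfies
$$\mathbb P(Y_i>y\mid\mathcal F_{\tau_i})\le2e^{-y/K}.$$
Since $m\ge\ell^2$, Chernoff's bound and a union bound show that, with probability tending to one, every $Y_i$ is at most $\ell^2$ and every sum of $m$ consecutive $Y_i$ is at most $cm$.

The probability that $\beta$ oscillates by more than $y$ on some subinterval of $[0,Kv]$ of length $t$ is at most $c(1+v/t)e^{-y^2/(ct)}$. Taking $(t,y)=(\ell^2/\mu,\xi^2)$ and $(t,y)=(cm/\mu,\xi/2)$ gives (i).

The errors are bounded martingale differences for $(\mathcal F_{\tau_i})$. As $m\xi^2\ge\ell^2$, Azuma's inequality gives (ii).

Under the condition of (iii), the bounds on $V$ and $P$ over $[0,t_m\wedge T]$ force $t_m\le T$. By (i) and (ii),
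$$G(P_t-\xi/2)-\frac\xi{2K}\le X_t\le G(P_t+\xi/2)+\frac\xi{2K}.$$
Applying $S$, which is nondecreasing and $K$-Lipschitz, gives (1). ∎

### 9.2 Proof of Lemma 2

Fix $I=[a,b]$ of length $\delta\in(0,1)$. Let $C_t=C(\beta_{[0,t]};a,b)$, and let $O_t$ be the time spent by $\beta$ in $I+\mathbb Z$ up to $t$. Then $O_t-\delta t=N_t(b)-N_t(a)$. Put
$$\psi(x)=\{x\}-\tfrac12,\qquad \psi_I(x)=\frac1\delta\int_I\psi(x-y)\,dy .$$
The function $\psi_I$ is periodic with mean zero, and $\psi_I'=1-\delta^{-1}\mathbf 1_{I+\mathbb Z}$. Itô's formula for a primitive of $\psi_I$ gives
$$O_t/\delta=t+2\int_0^t\psi_I(\beta_r)\,d\beta_r+O(1). \tag{5}$$

The complement of $(a,b)+\mathbb Z$ is a union of closed intervals. Let $\Theta_r$ be $\beta_r$ minus the center of the last such interval visited, using an adjacent one before the first visit. Then $|\Theta|\le1$. At the end of each crossing, $|\Theta|$ jumps from $(1+\delta)/2$ to $(1-\delta)/2$, so $\Theta^2$ drops by $\delta$. There is at most one other jump, and it is of the same kind. Itô's formula for $\Theta^2$ gives
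$$\delta C_t=t+2\int_0^t\Theta_r\,d\beta_r+O(1). \tag{6}$$
When $\beta_r\notin I+\mathbb Z$ we have $\Theta_r=\psi_I(\beta_r)$. So the difference of the martingales in (5) and (6) has bracket at most $9O_t$.

Modulo $\mathbb Z$, there are at most $cv^2$ such intervals with endpoints in $\lceil v\rceil^{-1}\mathbb Z$. Apply the exponential inequality for continuous martingales, first to (5) and then to the difference. With probability tending to one, for all these intervals and all $t\le Kv$,
$$|O_t/\delta-t|\le c\sqrt v\log v,\qquad |\delta C_t-O_t/\delta|\le c\sqrt{v\delta}\,\log v .$$
For $t\ge v/K$, it follows that
$$\frac t{C_t}=\delta-\delta\,\frac{\delta C_t-t}{t}+O\Big(\frac{\log^2v}v\Big)=\delta-\frac{O_t-\delta t}t+O\Big(\delta^{3/2}\frac{\log v}{\sqrt v}+\frac{\log^2v}v\Big).$$
This proves both bounds on the grid, since $\varphi_t(b)-\varphi_t(a)=2\delta-O_t/t$. They extend to all intervals because $R$ and $O_t$ are monotone in the interval.

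Finally, (5) with $I=[0,p]$ gives $N_t(p)=\int_0^pn_t(y)\,dy+O(1)$, where $n_t(y)=2\int_0^t\psi(\beta_r-y)\,d\beta_r$. The Cauchy–Schwarz inequality and Doob's inequality for each $n(y)$ yield (2). ∎

### 9.3 Proof of Theorem 1

We work on the events of Lemmas 1 and 2. Let $x<x'\le x+1/J$, and put $a=S(x)$, $b=S(x')$, so that $b-a\le K/J$. By (1) and the monotonicity of $S$,
$$R(P;a+2\xi,b-2\xi)\le R(X;x,x')\le R(P;a-2\xi,b+2\xi).$$
The crossings of $P$ on $[0,T]$ are those of $\beta$ on $[0,V_T]$, and $J\xi\to0$. Writing $\varphi=\varphi_{V_T}$, Lemma 2 gives
$$V_TR(X;x,x')=\varphi(b)-\varphi(a)+O\Big(\xi+\frac{\log v}{J^{3/2}\sqrt v}+\frac{\log^2v}v\Big).$$
We sum at most $J$ such terms, which telescope. Since $\varphi(0)=0$, $\varphi(1)=1$ and $J^{-1/2}\log v\to0$, we obtain uniformly in $x$
$$\hat S(x)=S(x)-\frac{N_{V_T}(S(x))}{V_T}+O(J\xi)+o(v^{-1/2}). \tag{7}$$
By (2), $\|N_{V_T}\|_\infty=O_{\mathbb P}(\sqrt v)$, which gives the rate.

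Under the additional conditions, $J\xi=o(v^{-1/2})$, and (2) gives $\|N_{V_T}-N_v\|_\infty=o_{\mathbb P}(\sqrt v)$. Bolthausen's theorem and the symmetry of $\mathbb G$ conclude the proof. ∎

### 9.4 Proof of Proposition 1

By (1), the true pair satisfies (3) with $2\xi$ in place of $3\xi$. Put $g_a=\check S_a\circ G_a$ and $\check\alpha=\check S_2(1)-\check S_2(0)$.

Inequality (1) implies $G_a(P_t-2\xi)\le X^a_t\le G_a(P_t+2\xi)$. So for every $p$ visited by the price,
$$g_1(p-2\xi)\le g_2(p+2\xi)+3\xi,$$
and likewise with the indices exchanged. Use these two inequalities together with $g_2(p+\alpha)=g_2(p)+\check\alpha$. This gives
$$g_1(p+\alpha)\le g_1(p+8\xi)+\check\alpha+6\xi,$$
and on $E_\alpha$ it holds for $p$ in an interval of length one. As $g_1-\mathrm{id}$ has period one, it holds for all $p$. The lower bound is symmetric. By iteration, for $k\ge0$,
$$g_1(p-8k\xi)-6k\xi\le g_1(p+k\alpha)-k\check\alpha\le g_1(p+8k\xi)+6k\xi .$$
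Since $g_1-\mathrm{id}$ is bounded, letting $k\to\infty$ gives $|\check\alpha-\alpha|\le14\xi$.

Given $y$, choose $0\le k\le n$ and $j\in\mathbb Z$ with $y+8n\xi<k\alpha+j\le y+8n\xi+D_n$. Take $p=y-k\alpha-j$. Then $p+8k\xi<0$, so $g_1(p+8k\xi)\le0$, and
$$g_1(y)\le k\check\alpha+j+6k\xi\le y+28n\xi+D_n .$$
The lower bound is again symmetric. Finally, $G_1(y')\le x\le G_1(y'')$ whenever $y'<S_1(x)<y''$, which transfers the bound to $\check S_1-S_1$. For irrational $\alpha$, $D_n\to0$. ∎

### 9.5 An auxiliary result

For $p\in S_1(\mathcal X)$, let $\Delta(p)=S_2(\hat\Phi(G_1(p)))-p$. This is the error of $\hat\Phi$ in price units. It may be as large as $\xi$ at a point, but its oscillatory integrals are much smaller.

**Lemma 3.** *Under the assumptions of Theorem 2, on $E_\alpha$ and outside an event of vanishing probability:*

*(i) $S_1(\mathcal X)$ contains an interval $I_0=[p_0,p_0+1+\alpha]$;*

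*(ii) $|\Delta|\le c\xi$, and $\big|\int_I\Delta(p)e^{2\pi ikp}dp\big|\le\eta/2$ for all intervals $I\subset S_1(\mathcal X)$ and all integers $0\le k\le\mu$.*

*Proof.* We work on the event of Lemma 1, so that $|X^1-G_1(P)|\le K\xi$. At the start of block $j$, $G_1(P)$ is within $3K\xi$ of $x-d_{j-1}$. By Lemma 1, $\bar Z^1_j$ is within $K\xi$ of that value of $G_1(P)$. Since $d_j=\bar Z^1_j-(x-d_{j-1})$, the placement errors do not accumulate:
$$|d_j|\le4K\xi\ \text{ for all }j,\qquad |G_1(P_t)-x|\le8K\xi\ \text{ during the blocks}. \tag{8}$$

(i) Let $\delta=\ell\xi$ and $p=S_1(x)$. We claim that each crossing of $[p-\delta,p+\delta]$ by $P$ completes a block, unless all $M$ are already complete. If a block is in progress when the crossing starts, it ends before the price has moved by more than $\xi/2$. Likewise $t^1_m$ occurs before such a move. If no block is in progress, note that $G_1(P)$ moves by at most $K\xi^2$ between refresh times. So a block starts at the latest when $G_1(P)$ passes the current target. By (8), it ends before the crossing does.

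By compactness and the third fact of Section 3.2,
$$\inf\Big\{L_t(p):\ t\le K,\ \big[p-\tfrac1{2K},p+\tfrac1{2K}\big]\subset\beta([0,t])\Big\}>0\quad\text{a.s.}$$
Since $M\delta\to0$, the second fact shows that, with probability tending to one, at least $M$ crossings occur for all such $(t,p)$. This event depends only on $\beta-\beta_0$, so its probability does not depend on the model. Taking $t=V_T$ proves (i).

(ii) Let $(Z_i^1,Z_i^2)$ and $(\varepsilon^1_i,\varepsilon^2_i)$ be the marks and errors of pair $i$. For a pair selected for $x$, Lemma 1(i), (8) and Taylor's formula give
$$Z_i^2-\Phi(x)-\Phi'(x)(Z^1_i-x)=\varepsilon_i^2-\Phi'(x)\varepsilon^1_i+O(\xi^2).$$
The average of $Z^1_i-x$ over the selected pairs is $d_M/M=O(\mu^{-1/2}\ell^4)$. Hence, for $x\in\mathcal X$,
$$\hat\Phi(x)-\Phi(x)=e(x)+O(\mu^{-1/2}\ell^4),\qquad e(x)=\frac1{Mm}\sum_i\chi_i(x)\big(\varepsilon^2_i-\Phi'(x)\varepsilon^1_i\big).$$
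Here $\chi_i(x)$ indicates that pair $i$ is selected, and it is $\mathcal F_{\tau_{i-1}}$-measurable. By Lemma 1(ii), $|e|\le c\xi$ on $\mathcal X$. Thus $|\Delta|\le c\xi$ and
$$\Delta(S_1(x))=S_2'(\Phi(x))\,e(x)+O(\mu^{-1/2}\ell^4). \tag{9}$$

Add to the definition of $\chi_i(x)$ the conditions $|G_1(P_{\tau_{i-1}})-x|\le8K\xi$ and $|x-G_1(P_0)|\le\ell$. By (8), and since the price range is $O_{\mathbb P}(1)$, this leaves $e$ unchanged on $\mathcal X$ with probability tending to one.

Let $g$ be a deterministic function bounded by $c$. Then $\int g\,e\,dx$ is a sum of the errors with predictable weights. Each weight is at most $c\xi/(Mm)$ in modulus. Their moduli sum to at most $c\ell$, because $\sum_i\chi_i(x)\le Mm$. So their squares sum to at most $c\ell^5/\mu$, and Azuma's inequality gives
$$\mathbb P\Big(\Big|\int g\,e\,dx\Big|>\mu^{-1/2}\ell^4\ \Big|\ \mathcal F_0\Big)\le ce^{-\ell^3/c}.$$
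Apply this to $g=\mathbf 1_{I'}\,S_2'(\Phi)\,S_1'\,e^{2\pi ikS_1}$, for $0\le k\le\mu$ and all intervals $I'$ with endpoints in $\mu^{-1}\mathbb Z$ within $\ell+1$ of $G_1(P_0)$. These are polynomially many functions. Since $e$ is bounded, the bound extends to all intervals at a cost $c/\mu$.

By (9), the integrals in (ii) are therefore uniformly $O_{\mathbb P}(\mu^{-1/2}\ell^4)=o_{\mathbb P}(\eta)$. ∎

### 9.6 Proof of Theorem 2

By Lemma 3(ii), the true pair satisfies (4) with $\eta/2$, so the estimator is defined. The rest of the proof is deterministic.

Put $u_a=\tilde S_a\circ G_a-\mathrm{id}$ and $\Lambda=\|u_1\|_\infty=\|\tilde S_1-S_1\|_\infty$. We have
$$u_1(0)=0,\qquad u_1(p+1)=u_1(p),\qquad u_2(p+\alpha)=u_2(p)+\tilde\alpha-\alpha .$$
The derivatives of $u_a$ of orders $1$ to $s$ are bounded by $c$, and $1+u_1'\ge K^{-2}$. Also $\Lambda\le1$, and Landau's inequality gives $\|u_1'\|_\infty\le c\sqrt\Lambda$.

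*Step 1: change of coordinate.* At $x=G_1(p)$, the bracket in (4) equals
$$\varrho(p)=u_1(p)-\Delta(p)-u_2\big(p+\Delta(p)\big)=u_1(p)-u_2(p)-(1+u_2'(p))\Delta(p)+O(\xi^2).$$
Constraint (4) reads
$$\Big|\int_I\varrho\,e^{2\pi ik(p+u_1)}(1+u_1')\,dp\Big|\le\eta\qquad\text{for all intervals }I\subset I_0 .$$
If $|\int_IF|\le\eta$ for all intervals $I\subset I_0$, integration by parts gives $|\int_IFg|\le c\eta(\|g\|_\infty+\|g'\|_\infty)$. We apply this to the last display with $g=e^{-2\pi iku_1}/(1+u_1')$, and to Lemma 3(ii) with $g=1+u_2'$. As $\xi^2\le\eta$, we obtain
$$\Big|\int_I(u_1-u_2)\,e^{2\pi ikp}\,dp\Big|\le c\eta\,(1+k\sqrt\Lambda),\qquad I\subset I_0,\quad 0\le k\le\mu. \tag{10}$$

*Step 2: elimination of $u_2$.* Let $I=[p_0,p_0+1]$. Put $\gamma_k=\int_Iu_1e^{2\pi ikp}dp$ and $\gamma_k'=\int_Iu_2e^{2\pi ikp}dp$. The integrals in (10) over $I$ and over $I+\alpha$ are respectively
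$$\gamma_k-\gamma'_k\qquad\text{and}\qquad\gamma_k-e^{2\pi ik\alpha}\gamma'_k-(\tilde\alpha-\alpha)\mathbf 1_{k=0}.$$
For $k=0$ this gives $|\tilde\alpha-\alpha|\le c\eta$. For $1\le k\le\mu$, eliminating $\gamma_k'$ gives
$$\|k\alpha\|\,|\gamma_k|\le c\eta\,(1+k\sqrt\Lambda). \tag{11}$$

*Step 3: summation.* By Jackson's theorem, a de la Vallée Poussin mean of $u_1$ of degree at most $\kappa$ is within $c_1\kappa^{-s}$ of $u_1$, for a constant $c_1\ge1$. Its multipliers lie in $[0,1]$. Since $u_1(0)=0$,
$$\Lambda\le4\sum_{k=1}^\kappa|\gamma_k|+2c_1\kappa^{-s}.$$
We may assume $\Lambda\ge\mu^{-1/2}$, because $\rho_\mu\ge\mu^{-1/2}$. Choose $\kappa=\lceil(4c_1/\Lambda)^{1/s}\rceil$. Then $\kappa\le\mu$, the last term is at most $\Lambda/2$, and $\kappa\sqrt\Lambda\le c$ because $s\ge2$.

Let $q$ minimize $\|q\alpha\|$ over $1\le q\le\kappa$. From the definition of $\kappa$,
$$\Lambda\le c\kappa^{-s}\le cq^{-s}.$$
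The points $k\alpha$, $0\le k\le\kappa$, are separated by at least $\|q\alpha\|$ on the circle. If $\|q\alpha\|>0$, (11) therefore gives
$$\Lambda\le c\eta\sum_{k=1}^\kappa\frac1{\|k\alpha\|}\le\frac{c\eta\ell}{\|q\alpha\|}.$$
Together, these bounds give $\Lambda\le c\ell^6\rho_\mu$. ∎

### 9.7 Proof of Corollary 1

The first claim follows from (1). For the second, (7), (1) and the first bound of Lemma 2 give, uniformly in $t\le T$,
$$\hat P_t-P_t=-N_{V_T}(P_t)/V_T+o_{\mathbb P}(v^{-1/2}).$$
Hence $\mathcal L(\hat P)=\int N_{V_T}^2\,d\nu/V_T+o_{\mathbb P}(1)$, where $\nu$ is the empirical distribution of $\{\beta_r\}$ on $[0,V_T]$. By (2), $\nu$ converges weakly in probability to the uniform law. Since $N_{V_T}/\sqrt{V_T}$ converges in law to $\mathbb G$ in $C[0,1]$, the result follows. ∎

### 9.8 Proof of Theorem 3

Let $h_0$ be the centered cubic B-spline. It vanishes outside $[-2,2]$ and satisfies $\sum_zh_0(p-z)=1$ and $\sum_zzh_0(p-z)=p$. Its square root is Lipschitz, so
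$$\sum_z\big(\sqrt{h_0(p-z)}-\sqrt{h_0(p'-z)}\big)^2\le c\,(p-p')^2. \tag{12}$$
Recall that Poisson processes with intensities $\lambda_1,\lambda_2$ have Hellinger affinity $\exp\big(-\frac12\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2\big)$.

Let $\phi_1-\mathrm{id}$ and $\phi_2-\mathrm{id}$ be smooth, with periods $1$ and $\alpha$, and $\phi_1(0)=0$. We associate with them the model
$$dB_t=-\frac{\phi_1''}{2\phi_1'}(B_t)\,dt+dW_t,\qquad P=\phi_1(B),\qquad T=v,\qquad A_t=2\mu t .$$
Given $B$, the flows are independent Poisson processes with intensities
$$2\mu\,h_0(B_t-z)\qquad\text{and}\qquad2\mu\,h_0\big(\phi_2^{-1}(P_t)/\alpha-z\big).$$
The second flow is omitted in the one grid scheme. Then $P$ is a martingale, $S_1=\phi_1$ and $S_2=\phi_2(\alpha\,\cdot)$. Assumptions H1 and H2 hold if the $\phi_a-\mathrm{id}$ are small in $\mathcal C^1$, and H3 holds if they are small in $\mathcal C^s$. We take $B_0=0$ except in (iv).

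*Proof of (i).* Let $(e_k)_{k\ge1}$ enumerate the functions $\sqrt2\cos2\pi jy$ and $\sqrt2\sin2\pi jy$, $j\ge1$. Let $F_k$ be periodic with $F_k''=-2e_k$ and $F_k(0)=0$. For independent standard Gaussian variables $\zeta_k$, the Fourier expansion of $\mathbb B-\int\mathbb B$ shows that $\sum\zeta_kF_k$ has the law of $\mathbb G$.

Fix $d$. For $\theta\in\mathbb R^d$, take $\phi_1=\mathrm{id}+v^{-1/2}\sum_{k\le d}\theta_kF_k$. For each $\theta$ we have $V_T=v+O(\sqrt v)$, so the model belongs to the class for large $v$.

Let the statistician also observe $B$. The law of the flow given $B$ does not depend on $\theta$, and the drift of $B$ is $v^{-1/2}\sum\theta_ke_k(B)+O(1/v)$. By Girsanov's theorem and the ergodic theorem, the log-likelihood ratio with respect to $\theta=0$ is
$$\sum_{k\le d}\frac{\theta_k}{\sqrt v}\int_0^ve_k(B_t)\,dB_t-\frac{|\theta|^2}2+o_{\mathbb P}(1).$$
By the martingale central limit theorem, the experiment is locally asymptotically normal with identity information.

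Let $\bar\theta$ be the coefficients of the projection of $\bar P-B$ on the functions $v^{-1/2}F_k(B)$ in $L^2[0,v]$. Their Gram matrix converges in probability to the positive definite matrix $Q=(\int_0^1F_kF_l)$. By contiguity, this holds under each $\theta$. Also $dV_t/dt\to1$ uniformly. So for each $\theta$ and $\epsilon>0$, with probability tending to one,
$$\mathcal L(\bar P)\ge(1-\epsilon)(\bar\theta-\theta)^\top Q(\bar\theta-\theta).$$
The local asymptotic minimax theorem [16, Theorem 3.11.5] bounds the limiting maximal risk of $\bar\theta-\theta$, for a subconvex loss, from below by the risk of a standard Gaussian vector. We obtain the lower bound $\mathbb E\,w\big((1-\epsilon)\|\sum_{k\le d}\zeta_kF_k\|_2^2\big)$. It remains to let $\epsilon\to0$ and $d\to\infty$. Taking $w(x)=x\wedge b$ and $b\to\infty$ gives the constant $1/90$.

*Proof of (ii).* Take $\phi_1=\phi_2=\mathrm{id}$. Cut $[0,v]$ into $n=\lceil v\sqrt\mu\rceil$ intervals of length $t=v/n$. Lévy's construction gives $P=P^0+\sum_j\zeta_jg_j$. Here $g_j$ is the tent of height $\sqrt t/2$ on interval $j$, and the $\zeta_j$ are independent standard Gaussian variables, independent of $P^0$.

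Reveal $P^0$ and all the $|\zeta_j|$. The pairs formed by the sign of $\zeta_j$ and the orders in interval $j$ are then independent over $j$.

Suppose $1\le|\zeta_j|\le2$. By (12), the two possible laws of the orders in interval $j$ have affinity at least $e^{-c\mu t^2}\ge e^{-c}$. They therefore have a common component of mass at least $1/c$. Call $j$ *erased* if its orders are drawn from this component, and reveal which indices are erased.

With probability tending to one, at least $n/c$ indices are erased. Given the data and all that was revealed, their signs are independent and uniform. For each of them, one of the two signs makes the loss on interval $j$ at least $\|g_j\|_2^2=t^2/12$. By the law of large numbers, $\mathcal L(\bar P)\ge nt^2/c\ge v\mu^{-1/2}/c$ with probability tending to one.

*Proof of (iii).* Let $q$ attain the maximum in $\rho_\mu$, and let $q'$ be the integer nearest to $q\alpha$. Put $\theta=\epsilon\rho_\mu$. We compare the model $\phi_1=\phi_2=\mathrm{id}$ with
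$$\phi_1(p)=p+\theta\sin2\pi qp,\qquad\phi_2(p)=p+\theta\sin(2\pi q'p/\alpha).$$
Since $\theta q^s\le\epsilon$ and $q'/\alpha\le2q$, all assumptions hold for small $\epsilon$.

The drift of $B$ is at most $c\theta q^2\le c\epsilon$. Given $B$, the first flow has the same law in both models. For the second flow,
$$|\phi_2^{-1}(\phi_1(B_t))-B_t|\le c\,\theta\,\|q\alpha\|\,|B_t|\le c\,\epsilon\,\mu^{-1/2}|B_t| .$$
By Girsanov's theorem and (12), the two joint laws of $B$ and the flows are within $c\epsilon$ in total variation.

Let $E$ be the event that the range of $B$ on $[0,1]$ exceeds $3+\alpha$ and that its local time at time $1$ is at least $l_0$ on $[1,2]$. For some $l_0>0$, it has probability $\pi_0>0$ in the first model. On $E$, the event $E_\alpha$ occurs in both models and
$$\int_0^1(\phi_1(B_t)-B_t)^2\,dt\ge l_0\theta^2/2 .$$
As $dV_t\ge dt/2$ in both models, on $E$ at least one of the two losses of $\bar P$ is at least $l_0\theta^2/16$. Likewise, any estimator of $S_1$ is at distance at least $\theta/2$ from $\mathrm{id}$ or from $\phi_1$. In each case the two probabilities sum to at least $\pi_0-c\epsilon$, which is positive for small $\epsilon$.

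*Proof of (iv).* We may assume $\lambda>\max(1,\alpha)$. Choose $\lambda'\in(\lambda,1+\alpha)$. By [8], on any interval shorter than $1+\alpha$, two distinct continuous functions with periods $1$ and $\alpha$ can agree. Apply this on an interval slightly larger than $[0,\lambda']$, then mollify and subtract a constant. We obtain smooth functions $u_1,u_2$ with these periods, equal on $[0,\lambda']$, with $u_1(0)=0$ and $u_1$ not constant.

Take $B_0=\lambda'/2$, and compare $\phi_a=\mathrm{id}$ with $\phi_a=\mathrm{id}+\epsilon u_a$ for small $\epsilon$. Let $E$ be the event that $B$ stays in $[0,\lambda']$ and has range at least $(\lambda+\lambda')/2$. It has positive probability, and on it the price range is at least $\lambda$ in both models.

On $E$, the flows have the same law given $B$ in both models. The two laws of $B$ are equivalent and do not depend on $\mu$. So an estimator converging to $\mathrm{id}$ on $E$ in the first model also does so in the second, where $S_1\ne\mathrm{id}$. ∎

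### 9.9 Proof of Corollary 2

The minimax statement combines Corollary 1 with Theorem 3(ii) and (iii). If $q\alpha\in\mathbb Z$, then $\rho_\mu\ge q^{-s}$ for all $\mu$. If $\alpha$ is irrational, each term of the maximum tends to zero and is at most $q^{-s}$, so $\rho_\mu\to0$.

For $\gamma>\iota-1$, the sequence $q^\gamma\|q\alpha\|$ is bounded away from zero. Hence $\rho_\mu=O(\mu^{-s/(2s+2\gamma)})$. For $0<\gamma<\iota-1$, infinitely many $q$ satisfy $\|q\alpha\|\le q^{-\gamma}$. At $\mu=q^{2s+2\gamma}$ we then have $\rho_\mu\ge\mu^{-s/(2s+2\gamma)}$. Letting $\gamma\to\iota-1$ gives the exponent. ∎
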